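\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\CC{\mathbb C}
\def\bigO{\mathcal O}
\def\Nc{\mathcal N_{\mathrm c}}
\def\Nt{\mathcal N_{\mathrm t}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Signs of the coefficients and error bounds in the power series inversion of the Student's $t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantiles of the Student's $t$ distribution with $n>0$ degrees of freedom are often computed from power series, taken at the median or in the tail. In this paper we determine the real values of $n$ for which every truncation of these series errs on the same side. All coefficients of the central series are positive if and only if $n\ge\frac12$ or $n=\frac13$. All correction terms of the tail series for the quantile $x$ have one sign if and only if $n\ge\frac23$ or $n=\frac13,\frac12,\frac35$. The tail series for $n/x^2$ has positive coefficients for every $n>0$. The coefficients of the two series for $x$ are Stieltjes moment sequences if and only if $n\ge1$, and in that range we obtain explicit error bounds for the partial sums and for Pad\'e approximants. For the central series these bounds on the relative error are independent of $n\ge1$.
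\end{abstract}

\section{Introduction}\label{sec:int}

Reversion of a power series is one of the simplest ways to invert a distribution function. For the Student's $t$ distribution, tail expansions of this kind go back to Hill \cite{Hill}. Shaw \cite{Shaw} gave a central series and a tail series for real degrees of freedom, and recurrences for the coefficients can be found in \cite{SS}. Gil, Segura and Temme \cite{GST} use the central series together with a tail series for $n/x^2$. They assess both by inspecting the first coefficients and by numerical tests.

The coefficients displayed in \cite{GST} are all positive. If this continues, the two series approach the quantile from opposite sides, and together they certify its value with no evaluation of the distribution function. In this paper we ask for which degrees of freedom it does continue.

We need the following expressions, in which $n>0$ is real and $B=B(\frac12,\frac12n)$ is the beta integral.

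\begin{description}
\item[a) The quantile.] For $0<p<1$, the number $x=x(p)$ is defined by
\begin{equation}\label{eq:F}
\frac1{\sqrt n\,B}\int_{-\infty}^x\Bigl(1+\frac{t^2}{n}\Bigr)^{-(n+1)/2}dt=p .
\end{equation}

\item[b) The central series.]
\begin{equation}\label{eq:C}
x=q\sum_{k=0}^\infty x_kq^{2k},\qquad q=\bigl(p-\tfrac12\bigr)\sqrt n\,B,\qquad x_0=1,\quad x_1=\frac{n+1}{6n}.
\end{equation}

\item[c) The tail series for $x$.]
\begin{equation}\label{eq:T}
x=-\sqrt{\frac n\delta}\,\Bigl(1-\sum_{k=1}^\infty b_k\delta^k\Bigr),\qquad \delta=(npB)^{2/n},
\end{equation}
with first coefficients
\begin{equation}\label{eq:b}
b_1=\frac{n+1}{2(n+2)},\quad b_2=\frac{n(n+1)(n+3)}{8(n+2)^2(n+4)},\quad
b_3=\frac{n(n+1)(n+5)(3n^2+7n-2)}{48(n+2)^3(n+4)(n+6)}.
\end{equation}

\item[d) The tail series for $n/x^2$.]
\begin{equation}\label{eq:E}
\eta=\frac n{x^2}=\sum_{k=1}^\infty\eta_k\delta^k,\qquad \eta_1=1,\quad \eta_2=\frac{n+1}{n+2}.
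\end{equation}
\end{description}

The answer involves two sets, each consisting of a half-line and isolated points:
\begin{equation}\label{eq:sets}
\Nc=\bigl\{\tfrac13\bigr\}\cup\bigl[\tfrac12,\infty\bigr),\qquad
\Nt=\bigl\{\tfrac13,\tfrac12,\tfrac35\bigr\}\cup\bigl[\tfrac23,\infty\bigr).
\end{equation}
We prove the following classification.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Property & Holds exactly for & \\ \hline
all $\eta_k>0$ & $n>0$ & Theorem~\ref{th:eta}\\
all $x_k>0$ & $n\in\Nc$ & Theorem~\ref{th:central}\\
all $b_k>0$ & $n\in\Nt$ & Theorem~\ref{th:tail}\\
$(x_k)$, or $(b_{k+1})$, is a Stieltjes moment sequence & $n\ge1$ & Theorem~\ref{th:mom}
\end{tabular}
\end{center}
Enclosures and error bounds follow in \S\ref{sec:err}.

The closest earlier result is due to Borza \cite{Borza}, who recently found the radii of convergence for a four-parameter family of generalised trigonometric functions. Our three series belong to that family: in his notation,
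\[
x/\sqrt n=\sinh_{2/(n+1),2}\bigl(q/\sqrt n\bigr)=-h_{1/2,\,n/2,\,-1/n,\,1/2}(npB).
\]
The statements below on convergence and divergence can therefore be deduced from \cite[Theorem~1.2]{Borza}. So can, through Pringsheim's theorem, the necessity of the conditions $n\in\Nc$ and $n\in\Nt$. We include short proofs of these facts but do not claim them as new. A radius of convergence does not determine the sign of any given coefficient. What we add is that \emph{every} coefficient is positive whenever the radius permits it, together with the moment property and the error bounds.

Positivity of the $x_k$ is elementary when $n\ge1$, and for the normal distribution it is classical; see \cite{Carlitz}. Bounds of a different type for beta quantiles, given by fixed points, are derived in \cite{Segura,GST17}. Exact contour integrals for the Student quantile are given in \cite{Schadner}. The idea of proving that the coefficients of an inverse function are moments by showing that it is a Pick function is used, for example, by Liu and Pego \cite{LP}.

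\section{Integral representations of the Student's $t$ quantile function}\label{sec:rep}

We put $x=-\sqrt n\cot\phi$, $0<\phi<\pi$, and $r=\sqrt\delta$. Then \eqref{eq:F} takes the form
\begin{equation}\label{eq:phi}
r^n=npB=n\int_0^\phi\sin^{n-1}t\,dt,\qquad\text{so that}\qquad
\frac{d\phi}{dr}=\Bigl(\frac r{\sin\phi}\Bigr)^{n-1}.
\end{equation}
The integral, with its factor $n$, is $\phi^n$ times an even analytic function equal to $1$ at $0$. Hence $\phi(r)$ extends to an odd real-analytic function on $(-R,R)$, where $R=(nB)^{1/n}$, and
\begin{equation}\label{eq:phi1}
\phi=r+\frac{n-1}{6(n+2)}r^3+\cdots,\qquad
r\cot\phi=1-\sum_{k\ge1}b_k\delta^k,\qquad \eta=\tan^2\phi .
\end{equation}
The median corresponds to $r_*=(nB/2)^{1/n}$. Note that $r^2/R^2=p^{2/n}$ and $r^2/r_*^2=(2p)^{2/n}$.

Let $\CC^+$ be the open upper half-plane. A \emph{Pick function} is an analytic function on $\CC^+$ with nonnegative imaginary part. We use two classical facts.

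\begin{description}
\item[(P)] Let $f$ be real-analytic on $[0,a)$. If its Maclaurin coefficients are eventually all $\ge0$, or eventually all $\le0$, then its Maclaurin series converges to $f$ on $[0,a)$. This is Pringsheim's theorem \cite[Theorem~IV.6]{FS}.

\item[(N)] If a Pick function $f$ continues analytically to $(-a,a)$ and is real and odd there, then
\[
f(y)=y\int_0^1\frac{d\mu(t)}{1-ty^2/a^2}
\]
for a positive measure $\mu$ of mass $f'(0)$. This is the odd part of the Nevanlinna representation \cite[\S V.4]{Bhatia}.
\end{description}

\begin{lemma}\label{lem:pick}
For $n\ge1$, the function $\phi(r)$ continues analytically from $(-R,R)$ to $\CC^+$, and it maps $\CC^+$ into $\CC^+$.
\end{lemma}

\begin{proof}
For $n=1$ we have $\phi=r$. Let $n>1$. The sine has no zeros in $\CC^+$, so the right-hand side of the differential equation in \eqref{eq:phi} continues to an analytic function without zeros on $\CC^+\times\CC^+$.

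Fix $0<\theta<\pi$ and put $\psi(\rho)=\phi(\rho e^{i\theta})$. For a small $\rho_0>0$ we have $\Im\psi(\rho_0)>0$ and $\Im\psi'(\rho_0)>0$. Let $[\rho_0,\rho_1)$ be the maximal interval on which the solution $\psi$ exists with values in $\CC^+$. There $\psi'\ne0$, and logarithmic differentiation gives
\begin{equation}\label{eq:psi}
\psi''=(n-1)\Bigl(\frac{\psi'}{\rho}-\psi'^2\cot\psi\Bigr).
\end{equation}
At a first zero of $\Im\psi'$ we would have $\Im\psi''\le0$. But $\psi'$ is real and nonzero at such a point, and $\Im\cot\psi<0$ because $\psi\in\CC^+$. So \eqref{eq:psi} gives $\Im\psi''>0$, a contradiction.

Thus $\Im\psi$ increases, and $|\sin\psi|\ge\sinh\Im\psi(\rho_0)$. By \eqref{eq:phi}, $\psi'$ is then bounded on bounded intervals. If $\rho_1$ were finite, $\psi$ would remain in a compact subset of $\CC^+$, contrary to maximality. Hence $\rho_1=\infty$.

By Cauchy's existence theorem, $\phi$ continues analytically along every ray from $0$ in $\CC^+$, with values in $\CC^+$. Continuation along rays defines a single-valued analytic function on a star-shaped domain, and this domain contains $\CC^+\cup(-R,R)$.
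\end{proof}

Recall that a \emph{Stieltjes moment sequence} is the sequence of moments of a positive measure on $[0,\infty)$.

\begin{theorem}\label{th:mom}
For $n\ge1$ there are positive measures $\mu_1$ and $\mu_2$ on $[0,1]$, of masses $1$ and $b_1$, such that for all $0<p<1$
\begin{equation}\label{eq:rep}
x=q\int_0^1\frac{d\mu_1(t)}{1-t(2p-1)^2}
=-\sqrt{\frac n\delta}+\sqrt{n\delta}\int_0^1\frac{d\mu_2(t)}{1-t\,p^{2/n}} .
\end{equation}
In particular, $(x_k)_{k\ge0}$ and $(b_{k+1})_{k\ge0}$ are Stieltjes moment sequences. For $0<n<1$ neither of them is.
\end{theorem}

\begin{proof}
Let $n\ge1$. The maps $p\mapsto Rp^{1/n}$, $\phi$ and $-\cot$ all send $\CC^+$ into itself. Hence $x=-\sqrt n\cot\phi(Rp^{1/n})$ is a Pick function of $2p-1$. It is real, odd and analytic on $(-1,1)$, and (N) gives the first formula.

The Pick function $-\cot\phi(r)$ is real and analytic on $(-R,R)$, except for a pole at $0$ with principal part $-1/r$. This pole is a point mass in the Nevanlinna measure, and removing it leaves a Pick function. So (N) applies to $1/r-\cot\phi(r)$ and gives the second formula. Expansion of the two integrals shows that
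\[
x_k\bigl(\tfrac14nB^2\bigr)^k=\int_0^1t^k\,d\mu_1(t),\qquad b_{k+1}R^{2k}=\int_0^1t^k\,d\mu_2(t).
\]

Conversely, suppose that one of the sequences is a Stieltjes moment sequence. Its terms are nonnegative, so by (P) the corresponding series converges to $x$ for all $0<p<1$. After the above scaling the measure is therefore supported in $[0,1]$, and its moments are bounded. It follows that $x=\bigO(1/(1-p))$ as $p\to1$. By \eqref{eq:F}, however, $x\sim c(1-p)^{-1/n}$ with $c>0$. Hence $n\ge1$.
\end{proof}

\begin{remark}
By Loewner's theorem \cite[\S V.4]{Bhatia}, it follows that the Student quantile function is operator monotone on $(0,1)$ if and only if $n\ge1$. For $n=1$ the formulas in \eqref{eq:rep} are the partial fraction expansions of $\tan q$ and $-\cot\pi p$.
\end{remark}

\section{Bounds from the inversion series}\label{sec:signs}

We treat the three series in turn and then discuss the errors. For power series $f$ and $g$, we write $f\succeq g$ when all coefficients of $f-g$ are nonnegative. When $0<n<1$ we put
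\begin{equation}\label{eq:j}
j=\frac2{1-n}>2 .
\end{equation}
The values $j=3,4,5,6$ correspond to $n=\frac13,\frac12,\frac35,\frac23$.

\subsection{The series for small values of $p-\frac12$}\label{sec:central}

\begin{theorem}\label{th:central}
If $n\in\Nc$, then $x_k>0$ for all $k$, and \eqref{eq:C} converges to $x$ for all $0<p<1$. For all other $n>0$, the $x_k$ take each sign infinitely often, and \eqref{eq:C} diverges when $|2p-1|>\tan\frac12\pi n$.
\end{theorem}

Thus $x(p)$ is absolutely monotone on $[\frac12,1)$ if and only if $n\in\Nc$.

\begin{proof}
In the variables $s=x/\sqrt n$ and $v=q/\sqrt n=(p-\frac12)B$ we have
\begin{equation}\label{eq:s}
\frac{ds}{dv}=(1+s^2)^{(n+1)/2},\qquad s=\sum_{k\ge0}n^kx_kv^{2k+1}.
\end{equation}
For each $n\in\Nc$ we derive from this a polynomial differential equation, or system, with nonnegative coefficients and nonnegative initial values. The Maclaurin coefficients of its solution are then nonnegative, by induction.

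\smallskip\noindent\emph{The case $n\ge1$.} With $y=(1+s^2)^{(n-1)/2}$ we have
\[
s'=(1+s^2)y,\qquad y'=(n-1)sy^2,\qquad s(0)=0,\quad y(0)=1.
\]
Hence $s\succeq0$ and $y\succeq1$. So $s'\succeq1+s^2$, which makes all odd coefficients of $s$ positive.

\smallskip\noindent\emph{The case $\frac12\le n<1$.} Put $y=(1+s^2)^{n/2}$ and $L=y'/y=ns(1+s^2)^{(n-1)/2}$. Then $L'=ny^2+(1-1/n)L^2$. We differentiate again, use $(y^2)'=2Ly^2$, and eliminate $y^2$. The result is
\begin{equation}\label{eq:L}
L''=\frac{2(2n-1)}{n}\,LL'+\frac{2(1-n)}{n}\,L^3,\qquad L(0)=0,\quad L'(0)=n .
\end{equation}
Hence $L\succeq0$ and $y=\exp\int_0^vL\succeq1$. Since $(\operatorname{arsinh}s)'=y$, we obtain $s=\sinh\int_0^vy\succeq\sinh v$.

\smallskip\noindent\emph{The case $n=\frac13$.} With $y=(1+s^2)^{1/3}$ we have $s'=y^2$ and $y'=\frac23s$. Hence $s\succeq v$ and $y\succeq1$. Then $s''=\frac43sy\succeq\frac43s$, so all odd coefficients of $s$ are positive.

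\smallskip
In these three cases, convergence follows from (P).

\smallskip\noindent\emph{The case $n\notin\Nc$.} Now $n<\frac12$ and $j$ is not an integer. On the imaginary axis we have $s(it)=i\sigma(t)$, where
\[
t=\int_0^\sigma(1-w^2)^{-(n+1)/2}\,dw .
\]
This defines a real-analytic function $\sigma$ on $[0,t_*)$, and by the reflection formula for the gamma function
\[
t_*=\tfrac12B\bigl(\tfrac12,\tfrac{1-n}2\bigr)=\tfrac12B\tan\tfrac12\pi n<\tfrac12B .
\]
As $t\uparrow t_*$ we have $1-\sigma\sim c(t_*-t)^j$ with $c>0$, so $\sigma$ is not analytic at $t_*$. The radius of convergence in $v$ is therefore at most $t_*$. Since $s$ is real-analytic on $[0,\frac12B)$, (P) shows that both signs occur infinitely often.
\end{proof}

\subsection{The series for small values of $p$}\label{sec:tail}

The factor $3n^2+7n-2$ in \eqref{eq:b} shows that some restriction on $n$ is needed here as well.

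\begin{theorem}\label{th:tail}
If $n\in\Nt$, then $b_k>0$ for all $k$, and \eqref{eq:T} converges to $x$ for all $0<p<1$. For all other $n>0$, the $b_k$ take each sign infinitely often, and \eqref{eq:T} diverges when $p>1/(2\cos\frac12\pi n)$.
\end{theorem}

\begin{proof}
We work with power series in $\delta$ and write $f_k$ for the coefficient of $\delta^k$ in $f$. The operator $D=r\,d/dr$ multiplies $f_k$ by $2k$. Let
\begin{equation}\label{eq:HA}
H=\Bigl(\frac r{\sin\phi}\Bigr)^n=1+\frac{n\,\delta}{2(n+2)}+\cdots,\qquad
A=1-H\cos\phi=\frac{\delta}{n+2}+\cdots .
\end{equation}
By \eqref{eq:phi}, $D\phi=H\sin\phi$. Together with $H^2\sin^2\phi=H^2-(1-A)^2$, this gives
\begin{equation}\label{eq:sys}
DH=nAH,\qquad DA=H^2-1+(2-n)A+(n-1)A^2 .
\end{equation}
Computing $-r^2\,d(\cot\phi)/dr$ from \eqref{eq:phi} and from \eqref{eq:phi1}, we find
\begin{equation}\label{eq:goal}
H^{1+1/n}=1+\sum_{k\ge1}(2k-1)b_k\delta^k .
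\end{equation}
So we must show that $H^{1+1/n}$ has positive coefficients when $n\in\Nt$. Convergence then follows from (P), because $r\cot\phi$ is real-analytic in $\delta$ on $[0,R^2)$.

\smallskip\noindent\emph{The case $n\ge1$.} The first equation in \eqref{eq:sys} gives $H^2=\exp\sum_{k\ge1}nA_k\delta^k/k$. We insert this in the second equation. For $k\ge2$, the quantity
\[
\Bigl(2k+n-2-\frac nk\Bigr)A_k=(k-1)\Bigl(2+\frac nk\Bigr)A_k
\]
is then a polynomial in $A_1,\dots,A_{k-1}$ with nonnegative coefficients. Hence $A\succeq A_1\delta$ and $H^{1+1/n}\succeq e^{b_1\delta}$.

\smallskip\noindent\emph{A reduction for $n<1$.} The term $(n-1)A^2$ is now negative. We remove it by introducing $Y=H^{(1-n)/n}$. We have $DY=(1-n)AY$, and \eqref{eq:sys} gives
\begin{equation}\label{eq:Y}
D(D+n-2)Y=(1-n)(H^2-1)Y,\qquad H^{1+1/n}=H^2Y .
\end{equation}
Here $Y_0=1$ and $Y_1>0$.

\smallskip\noindent\emph{The cases $n=\frac13,\frac12,\frac35$.} Now $j\ge3$ is an integer and $H^2=Y^{j-2}$. The right-hand side of the differential equation in \eqref{eq:Y} is $(1-n)(Y^{j-1}-Y)$, and its part linear in $Y-1$ is $2n(Y-1)$. Moving this part to the left gives
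\[
2(k-1)(2k+n)\,Y_k=(1-n)\sum_{i=2}^{j-1}\binom{j-1}{i}\bigl((Y-1)^i\bigr)_k .
\]
The sum contains only $Y_1,\dots,Y_{k-1}$. By induction all $Y_k$ are positive, and so are the coefficients of $H^{1+1/n}=Y^{j-1}$.

\smallskip\noindent\emph{The case $\frac23\le n<1$.} It suffices to prove $H\succeq0$. Indeed, \eqref{eq:Y} then gives inductively
\[
2k(2k+n-2)Y_k\ge2(1-n)H_1Y_{k-1}>0,
\]
and $H^2Y\succeq Y$.

We split $H$ as follows:
\begin{equation}\label{eq:PW}
H=1+P+W,\qquad P=\frac n{n+2}\,H(1-\cos\phi)=\frac n{n+2}(H-1+A).
\end{equation}
Then $nA=2P-nW$. Put $\gamma=(3n-2)/n$. From $D\phi=H\sin\phi$ and \eqref{eq:sys},
\begin{equation}\label{eq:DP}
\frac{DP}{P}=nA+H(1+\cos\phi)=H+1+(n-1)A=2+\gamma P+(2-n)W .
\end{equation}
Subtracting $DP$ from $DH=(1+P+W)(2P-nW)$, we obtain
\begin{equation}\label{eq:DW}
DW=-nW+\frac{2-n}{n}P^2-nW^2 .
\end{equation}
The last term still has the wrong sign. We therefore take the quadratic expression $E=(2-n)P^2-n^2W^2$ as a third unknown, and differentiate it by means of \eqref{eq:DP} and \eqref{eq:DW}. This gives the system
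\begin{equation}\label{eq:PWE}
\begin{aligned}
(D-2)P&=P\bigl(\gamma P+(2-n)W\bigr),\\
DE&=2(2-n)P^2\bigl(2+\gamma P+2(1-n)W\bigr)+2n^3W^2(1+W),\\
n(D+n)W&=E .
\end{aligned}
\end{equation}
For $\frac23\le n<1$ all coefficients on the right are nonnegative.

The series $P$, $W$, $E$ have no constant terms, and $P_1=n/(2n+4)$, $W_1=E_1=0$. Let $k\ge2$, and suppose that their coefficients of order less than $k$ are nonnegative. The first two right-hand sides in \eqref{eq:PWE} contain only terms of degree at least two in $P$ and $W$, so their $k$th coefficients are nonnegative. Hence $P_k\ge0$ and $E_k\ge0$, and the third equation gives $W_k\ge0$. This proves $H\succeq0$.

\smallskip\noindent\emph{The case $n\notin\Nt$.} Now $n<\frac23$ and $j$ is not an integer. On the imaginary axis, $\phi(i\rho)=iy$ and $\cot\phi=-i\sigma$, where $\sigma=\coth y$ and
\[
\rho^n=n\int_0^y\sinh^{n-1}t\,dt=n\int_\sigma^\infty(w^2-1)^{-(n+1)/2}\,dw .
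\]
So $\sigma$ is real-analytic for $0<\rho<\rho_*$, where
\[
\rho_*^n=\tfrac12nB\bigl(\tfrac n2,\tfrac{1-n}2\bigr)=\frac{nB}{2\cos\frac12\pi n}<R^n .
\]
As $\rho\uparrow\rho_*$ we have $\sigma-1\sim c(\rho_*-\rho)^j$ with $c>0$. The radius of convergence of $r\cot\phi$ is therefore at most $\rho_*$. The statement about signs follows from (P).
\end{proof}

\subsection{The series for $n/x^2$}\label{sec:eta}

The tail series in the form chosen in \cite{GST} needs no restriction on $n$.

\begin{theorem}\label{th:eta}
For every $n>0$ we have $\eta_k>0$ for all $k\ge1$, and \eqref{eq:E} converges to $\eta$ for $0<p<\frac12$. For these $p$ and all $N\ge1$,
\begin{equation}\label{eq:etaerr}
0<1-\frac1\eta\sum_{k=1}^N\eta_k\delta^k\le(N+1+Nz)\,z^N,\qquad z=(2p)^{2/n}.
\end{equation}
\end{theorem}

\begin{proof}
We regard $\eta$ as a function of the complex variable $z=r^2/r_*^2$. Let $Q$ be the quarter disc $|r|<r_*$, $0<\arg r<\frac12\pi$. We first show that all $\eta_k$ are positive, that $\eta$ is analytic for $|z|<1$, and that $\Im\eta>0$ in the upper half of this disc.

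\smallskip\noindent\emph{The case $n\ge1$.} Positivity follows from Theorem~\ref{th:tail}, because $\eta=\delta(1-\sum b_k\delta^k)^{-2}$. By Lemma~\ref{lem:pick} and (N),
\[
\tan\phi=\int_0^1\frac{d\mu(t)}{1/r-tr/r_*^2}
\]
for a probability measure $\mu$. Hence $\eta$ is analytic for $|z|<1$. For $r\in Q$ the denominator lies in the open fourth quadrant. So $\tan\phi$ lies in the open first quadrant, and $\Im\eta>0$.

\smallskip\noindent\emph{The case $n<1$.} The function $w=\sin^2\phi$ maps the half-strip $\Sigma=\{0<\Re\phi<\frac12\pi,\ \Im\phi>0\}$ conformally onto $\CC^+$. In this variable
\begin{equation}\label{eq:SC}
\frac{r^n}{n}=\frac12\int_0^wt^{n/2-1}(1-t)^{-1/2}\,dt
\end{equation}
is a Schwarz--Christoffel map. Its image is the triangle in $\CC^+$ with angle $\frac12\pi n$ at $0$ and a right angle at $\frac12B$. This triangle contains the sector of radius $\frac12B$ and opening $\frac12\pi n$, which is the image of $Q$ under $r\mapsto r^n/n$.

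So $\phi(r)$ maps $Q$ analytically into $\Sigma$, and $\eta=w/(1-w)$ has positive imaginary part there. Moreover, $\phi$ is real on the real radius of $Q$ and purely imaginary on the imaginary radius. By reflection, $\phi$ is analytic for $|r|<r_*$, with $|\Re\phi|<\frac12\pi$.

It follows that $g(z)=1/\cos\phi$ is analytic for $|z|<1$, with $\Re g>0$ and $g(0)=1$. By the Herglotz theorem \cite{Duren},
\[
g(z)=\int_{(-\pi,\pi]}\frac{1+ze^{-i\theta}}{1-ze^{-i\theta}}\,d\omega(\theta)
\]
for a probability measure $\omega$. As $z\uparrow1$, \eqref{eq:phi} gives $\frac12\pi-\phi\sim(\frac12-p)B\sim\frac14nB(1-z)$. The mass of $\omega$ at $0$ is therefore
\[
\omega_0=\lim_{z\uparrow1}\tfrac12(1-z)g(z)=\frac2{nB}.
\]
Now $nB=(n+1)\int_0^\pi\sin^{n+1}t\,dt<2(n+1)<4$, so that $\omega_0>\frac12$. The coefficients of $g$ are real, and for $k\ge1$ the coefficient of $z^k$ is
\[
2\int\cos k\theta\,d\omega(\theta)\ge2\bigl(\omega_0-(1-\omega_0)\bigr)>0 .
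\]
Since $\eta=g^2-1$, all $\eta_k$ are positive.

\smallskip\noindent\emph{The error bound.} In both cases $\eta$ is a typically real function of $z$ in the unit disc. By Robertson's representation of such functions \cite{Rob}, there is a probability measure $\lambda$ with
\[
\eta=\delta\int_0^\pi K\,d\lambda(\theta),\qquad K=\frac1{1-2z\cos\theta+z^2}=\sum_{k\ge0}U_kz^k,\qquad U_k=\frac{\sin(k+1)\theta}{\sin\theta}.
\]
We have $\sum_{k\ge N}U_kz^k=z^N(U_N-zU_{N-1})K$. Since $|U_k|\le k+1$, and $K>0$ for $0<z<1$, the upper bound in \eqref{eq:etaerr} follows. The lower bound follows from $\eta_k>0$.
\end{proof}

\begin{remark}
The triangle in this proof explains the isolated points of $\Nt$. Its third angle is $\pi/j$. When $j$ is an integer, $2j$ reflected copies close up around that vertex and form a regular $j$-gon, with side $B$ and circumradius $\rho_*^n/n$. The values $n=\frac13,\frac12,\frac35$ give the equilateral triangle, the square and the pentagon. These are the regular polygons whose side exceeds the circumradius. The threshold $n=\frac23$ gives the hexagon.
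\end{remark}

\begin{remark}
From \eqref{eq:b} we find
\[
\eta_4=2b_3+6b_1b_2+4b_1^3=\frac{(n+1)(3n^4+32n^3+102n^2+106n+36)}{3(n+2)^3(n+4)(n+6)} .
\]
For $n=1$ this is $\frac{62}{315}$, the coefficient of $r^8$ in $\tan^2r$. The expression for $\eta_4$ in the arXiv version of \cite{GST} fails this check, and it should be replaced by the one above before the partial sums are used as bounds.
\end{remark}

\subsection{Enclosures and error bounds}\label{sec:err}

Since $x(1-p)=-x(p)$, it is enough to enclose the quantile for $p<\frac12$.

\begin{corollary}\label{cor:enc}
The inequalities
\begin{equation}\label{eq:enc}
-\sqrt n\,\Bigl(\sum_{k=1}^M\eta_k\delta^k\Bigr)^{-1/2}<x<q\sum_{k=0}^{N-1}x_kq^{2k}
\end{equation}
hold for all $M,N\ge1$ and all $0<p<\frac12$ if and only if $n\in\Nc$. In that case both bounds converge monotonically to $x$. The left inequality holds for every $n>0$. The partial sums of \eqref{eq:T} are all lower bounds for $x$ on $0<p<1$ if and only if $n\in\Nt$.
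\end{corollary}

\begin{proof}
The inequalities and the convergence follow from Theorems~\ref{th:central}--\ref{th:eta}, since $q<0$ in \eqref{eq:enc}. If $n\notin\Nc$, choose $N$ with $x_N<0$. The right inequality in \eqref{eq:enc} then fails for $p$ close to $\frac12$. If $n\notin\Nt$, truncate \eqref{eq:T} just before a negative $b_k$ and take $p$ close to $0$.
\end{proof}

For $n\ge1$, Theorem~\ref{th:mom} makes the classical theory of Stieltjes series \cite[Chapter~5]{BG} available, and each series gives two-sided bounds by itself.

\begin{theorem}\label{th:err}
Let $n\ge1$ and $0<p<1$. Let $S=\sum_{k\ge0}\tau_k$, where either
\[
\tau_k=x_kq^{2k},\quad z=(2p-1)^2,\qquad\text{or}\qquad \tau_k=b_{k+1}\delta^k,\quad z=p^{2/n}.
\]
Then for $N\ge0$
\begin{equation}\label{eq:rem}
\tau_N\le S-\sum_{k<N}\tau_k\le\min\Bigl\{\frac{\tau_N}{1-z},\ z^NS\Bigr\}.
\end{equation}
For $m\ge1$, let $S_m$ be the Pad\'e approximant to $S$ in the variable $z$, with numerator degree $m-1$ and denominator degree $m$. Then
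\begin{equation}\label{eq:pade}
0\le S-S_m\le4\Bigl(\frac{1-\sqrt{1-z}}{1+\sqrt{1-z}}\Bigr)^{2m}S .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $z>0$. By \eqref{eq:rep}, $S=\int_0^1(1-tz)^{-1}d\mu(t)$ with $\mu=\mu_1$ or $\mu_2$. The remainder in \eqref{eq:rem} is $\int_0^1(tz)^N(1-tz)^{-1}d\mu(t)$, and the three inequalities follow from $0\le t\le1$.

If $\mu$ is supported on fewer than $m$ points, then $S_m=S$. Otherwise $S_m=\sum_iw_i/(1-t_iz)$, where $t_i\in[0,1]$ and $w_i>0$ are the nodes and weights of the $m$-point Gauss rule for $\mu$. Let $\Pi$ be a real polynomial of degree $m$ with $\Pi(1/z)=1$. Then $(1-\Pi(t)^2)/(1-tz)$ is a polynomial of degree $2m-1$, which the rule integrates exactly. Hence
\[
S-S_m=\int_0^1\frac{\Pi(t)^2}{1-tz}\,d\mu(t)-\sum_i\frac{w_i\Pi(t_i)^2}{1-t_iz}.
\]
If $\Pi$ vanishes at the nodes, we obtain $S-S_m\ge0$. If $\Pi(t)=T_m(2t-1)/T_m(2/z-1)$, with $T_m$ the Chebyshev polynomial, we obtain $S-S_m\le S/T_m(2/z-1)^2$. Finally,
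\[
T_m(2/z-1)\ge\frac12\Bigl(\frac{1+\sqrt{1-z}}{1-\sqrt{1-z}}\Bigr)^m. \qedhere
\]
\end{proof}

For the central series we have $x=qS$. The relative errors in $x$ of the sum of $N$ terms and of $qS_m$ are therefore at most
\begin{equation}\label{eq:unif}
(2p-1)^{2N}\qquad\text{and}\qquad 4\Bigl(\frac{\sqrt{1-p}-\sqrt p}{\sqrt{1-p}+\sqrt p}\Bigr)^{4m},
\end{equation}
respectively, for all $n\ge1$. This gives a precise form to the observation in \cite{GST} that the central series behaves well for large $n$. At $p=0.025$, for instance, $2m$ coefficients give a relative error below $0.815^m$ when they are summed, and below $4\cdot0.275^m$ when they are used in $S_m$.

\begin{example}
We apply \eqref{eq:rem} with $N=2$ to the test case $n=10$, $p=10^{-8}$ of \cite{GST}.
\begin{enumerate}
\item From $B=\frac{256}{315}$ we find $\delta\doteq0.0381931855$. Also $z=p^{2/n}\doteq0.0251189$.
\item By \eqref{eq:b}, $b_1\delta\doteq0.017505210$, $b_2\delta^2\doteq1.29338\times10^{-4}$ and $b_3\delta^3\doteq1.8208\times10^{-6}$.
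\item By \eqref{eq:rem}, $\sum_{k\ge3}b_k\delta^k$ lies between $b_3\delta^3$ and $b_3\delta^3/(1-z)\doteq1.8677\times10^{-6}$.
\item Substituting in \eqref{eq:T} and rounding outwards, we obtain $-15.895689<x<-15.895687$.
\end{enumerate}
For $n=10$ and $p=0.44$, the first Pad\'e approximant is $q/(1-x_1q^2)\doteq-0.1548738$. By \eqref{eq:unif} its relative error is below $5.3\times10^{-5}$, and \eqref{eq:pade} gives $-0.154883<x<-0.154873$.
\end{example}

\section{Concluding remarks}

We have found all real degrees of freedom for which the three inversion series of the Student's $t$ distribution have positive coefficients $x_k$, $b_k$ and $\eta_k$. For the two series for $x$, positivity holds precisely when the series converges for all probabilities. The two series used in \cite{GST} enclose the quantile at every order when $n\ge\frac12$ or $n=\frac13$, and for no other $n$. For $n\ge1$ the series for $x$ are Stieltjes series, so that the truncation error is bounded on both sides in terms of the first neglected term.

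The bounds for the tail series involve $p^{2/n}$ or $(2p)^{2/n}$, and for fixed $p$ they deteriorate as $n$ grows. For small $p$ and large $n$, the uniform asymptotic method of \cite{GST} remains the natural choice. Error bounds for that method have not been considered here.

\end{document}
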